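# Error Decay of Piecewise OMP via Two Elementary Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhong and Li stated that, for a piecewise $s$-sparse signal and a matrix with restricted isometry constant $\delta_{3s}\le 0.1$, each iteration of piecewise OMP (P_OMP) started at zero reduces the error by the factor $0.75$, up to $7.5$ times the noise level. We give a short, self-contained proof under the same hypotheses, with the smaller constants $0.39$ and $6.4$. It rests on two elementary inequalities, each used twice, and needs no comparison of selected and unselected index sets. We also show by an example that the bound can fail for a step taken from an arbitrary sparse vector. This reveals a gap in the original argument, which the present proof closes.

**Keywords** piecewise sparsity; greedy algorithms; restricted isometry; hard thresholding

**MR(2010) Subject Classification** 94A12

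## 1. Introduction

Suppose that an unknown signal $\mathbf x^*\in\mathbf R^n$ is observed through

$$\mathbf b=A\mathbf x^*+\mathbf e, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ is known and $\mathbf e\in\mathbf R^m$ is an arbitrary noise vector. Fix a partition $D_1,\dots,D_N$ of $\{1,\dots,n\}$ and integers $0\le s_i\le |D_i|$, and put $s=s_1+\cdots+s_N$. A vector is *$(s_1,\dots,s_N)$-piecewise sparse* if it has at most $s_i$ nonzero entries in each $D_i$. We write $\Sigma$ for the set of these vectors.

Zhong and Li [1] introduced the P_OMP algorithm to recover $\mathbf x^*\in\Sigma$. An iteration selects $s_i$ indices in each piece, solves one least-squares problem, and prunes the solution. Their main result [1, Theorem 3.1] states that, if $\delta_{3s}\le0.1$, the iterates started at $\mathbf x^0=\mathbf 0$ lie in $\Sigma$ and satisfy

$$\|\mathbf x^*-\mathbf x^{k+1}\|_2\le 0.75\|\mathbf x^*-\mathbf x^k\|_2+7.5\|\mathbf e\|_2 . \tag{1.2}$$

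Similar bounds are known for two neighboring families of algorithms. CoSaMP [2] selects $2s$ indices, enough to cover the support of the current error. Its extensions to structured models [3], unions of subspaces [4] and sparsity in levels [5] also double the selection. The model in [5] is the one considered here. Subspace pursuit (SP) [6] selects only $s$ indices, but solves a second least-squares problem, which makes the residual orthogonal to the columns already in use. Refined analyses are given in [7] for CoSaMP and in [8] for both methods, and a hybrid of the two was studied empirically in [9]. P_OMP has neither the doubled selection nor the second least-squares step, so the guarantees for CoSaMP and SP do not cover it.

The only argument for (1.2) known to us is that of [1]. It imports several restricted isometry estimates from [2], bounds the signal proxy from above and below on two differences of index sets, and sums over the pieces. One of its steps is invalid (Remark 4.2). In this paper we treat identification and pruning by the same triangle inequality, and we use a single restricted isometry estimate. This gives three linear inequalities between scalars, from which (1.2) follows by substitution.

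The two tools are standard. The restricted isometry estimate and its application to least squares follow Foucart [10]; see also [8, Lemmas 1, 2 and 5]. The triangle inequality is the pruning argument of Needell and Tropp [2], written for a target that need not be sparse. The fact that a pruned least-squares solution is accurate on its own support appears in [8, (37)]. Our contribution is to carry this fact into the *next* identification step. It says that the current error is close to $\Sigma$, so that $s$ indices suffice and the pruning argument applies to identification as well.

**Organization.** Section 2 proves the two inequalities, and Section 3 proves the theorem. Section 4 shows that some information about the previous iteration is indispensable. Section 5 concludes.

## 2. Preliminaries

**Notation.** For an index set $W$, the vector $\mathbf v|_W$ agrees with $\mathbf v$ on $W$ and is zero elsewhere, and $A_W$ consists of the columns of $A$ indexed by $W$. We put $S=\operatorname{supp}(\mathbf x^*)$. A *piecewise thresholding* of $\mathbf v$ is obtained by keeping $s_i$ entries of largest magnitude in each $D_i$ and setting the rest to zero. Ties may be broken arbitrarily.

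**Definition 2.1** ([11]) *The restricted isometry constant $\delta_r$ of $A$ is the smallest $\delta\ge 0$ such that $\big|\|A\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2$ for every $\mathbf v$ with at most $r$ nonzero entries.*

**Lemma 2.2** *Assume (1.1). If $\mathbf x^*$ and $\mathbf z$ are supported in a set $W$ with $|W|\le3s$, then*

$$\big\|\mathbf x^*-\mathbf z-\big(A^T(\mathbf b-A\mathbf z)\big)|_W\big\|_2\le\delta_{3s}\|\mathbf x^*-\mathbf z\|_2+\sqrt{1+\delta_{3s}}\,\|\mathbf e\|_2 .$$

**Proof** Regarded as an element of $\mathbf R^W$, the vector on the left is $(I-A_W^TA_W)(\mathbf x^*-\mathbf z)-A_W^T\mathbf e$. The eigenvalues of $A_W^TA_W$ lie in $[1-\delta_{3s},1+\delta_{3s}]$, so $\|I-A_W^TA_W\|\le\delta_{3s}$ and $\|A_W^T\|\le\sqrt{1+\delta_{3s}}$. □

**Lemma 2.3** *If $\mathbf h$ is a piecewise thresholding of $\mathbf v$, then for all $\mathbf w\in\mathbf R^n$ and $\mathbf u\in\Sigma$,*

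$$\|\mathbf w-\mathbf h\|_2\le2\|\mathbf w-\mathbf v\|_2+\|\mathbf w-\mathbf u\|_2 .$$

**Proof** Thresholding discards the smallest entries of each piece, so $\mathbf h$ is a point of $\Sigma$ nearest to $\mathbf v$. Hence

$$\|\mathbf v-\mathbf h\|_2\le\|\mathbf v-\mathbf u\|_2\le\|\mathbf w-\mathbf v\|_2+\|\mathbf w-\mathbf u\|_2 .$$

Now use $\|\mathbf w-\mathbf h\|_2\le\|\mathbf w-\mathbf v\|_2+\|\mathbf v-\mathbf h\|_2$. □

## 3. Analysis of the P_OMP iteration

We work under the hypotheses of [1]:

- The signal $\mathbf x^*$ belongs to $\Sigma$, and $\mathbf b$ is given by (1.1).
- The matrix $A$ satisfies $\delta_{3s}\le0.1$.

In our notation the algorithm reads as follows.

**Algorithm 1: P_OMP** ([1, Algorithm 3])

Set $\mathbf x^0=\mathbf 0$. For $k=0,1,2,\dots$:

1. (Identification) Let $\mathbf h^k$ be a piecewise thresholding of $\mathbf y^k=A^T(\mathbf b-A\mathbf x^k)$, and put $\Lambda_{k+1}=\operatorname{supp}(\mathbf h^k)\cup\operatorname{supp}(\mathbf x^k)$.
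2. (Estimation) Let $\tilde{\mathbf x}^{k+1}$ minimize $\|\mathbf b-A\mathbf z\|_2$ over the vectors $\mathbf z$ supported in $\Lambda_{k+1}$.
3. (Pruning) Let $\mathbf x^{k+1}$ be a piecewise thresholding of $\tilde{\mathbf x}^{k+1}$.

**Theorem 3.1** *Under the two hypotheses above, the iterates of Algorithm 1 belong to $\Sigma$ and satisfy, for every $k\ge0$,*

$$\|\mathbf x^*-\mathbf x^{k+1}\|_2\le0.39\|\mathbf x^*-\mathbf x^k\|_2+6.4\|\mathbf e\|_2 .$$

*In particular, (1.2) holds.*

Put $\Lambda_0=\emptyset$ and $\tilde{\mathbf x}^0=\mathbf 0$, so that all the steps below include $k=0$. By construction, $\mathbf x^k\in\Sigma$, $\operatorname{supp}(\mathbf x^k)\subseteq\Lambda_k$ and $|\Lambda_k|\le2s$. Write

$$E_k=\|\mathbf x^*-\mathbf x^k\|_2,\qquad \alpha_k=\|\mathbf x^*|_{\Lambda_k^c}\|_2,\qquad \beta_k=\|\mathbf x^*|_{\Lambda_k}-\tilde{\mathbf x}^k\|_2,\qquad \varepsilon=\sqrt{1.1}\,\|\mathbf e\|_2 .$$

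Thus $\alpha_k$ is the distance from $\mathbf x^*$ to the vectors supported in $\Lambda_k$. In particular, $\alpha_k\le E_k$.

**Piecewise Identification.** Let $\mathbf r=\mathbf x^*-\mathbf x^k$ and $T=\operatorname{supp}(\mathbf x^k)$. The vector $\mathbf u=\mathbf x^*|_{T^c}$ belongs to $\Sigma$. Since $\mathbf x^k$ agrees with $\tilde{\mathbf x}^k$ on $T\subseteq\Lambda_k$,

$$\|\mathbf r-\mathbf u\|_2=\|(\mathbf x^*-\tilde{\mathbf x}^k)|_T\|_2\le\beta_k . \tag{3.1}$$

Let $W=S\cup\Lambda_{k+1}$. It contains $\operatorname{supp}(\mathbf h^k)$, so $\mathbf h^k$ is also a piecewise thresholding of $\mathbf y^k|_W$. The vector $\mathbf x^k+\mathbf h^k$ is supported in $\Lambda_{k+1}$. Therefore Lemma 2.3, followed by Lemma 2.2 with $\mathbf z=\mathbf x^k$, gives

$$\alpha_{k+1}\le\|\mathbf r-\mathbf h^k\|_2\le2\|\mathbf r-\mathbf y^k|_W\|_2+\beta_k\le0.2E_k+2\varepsilon+\beta_k . \tag{3.2}$$

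**Piecewise Estimation.** By the normal equations, $A^T(\mathbf b-A\tilde{\mathbf x}^k)$ vanishes on $\Lambda_k$. Apply Lemma 2.2 with $\mathbf z=\tilde{\mathbf x}^k$ and $W=S\cup\Lambda_k$, and keep only the coordinates in $\Lambda_k$ on the left. This gives $\beta_k\le0.1(\alpha_k+\beta_k)+\varepsilon$, that is,

$$\beta_k\le\tfrac19(\alpha_k+10\varepsilon). \tag{3.3}$$

**Piecewise Pruning.** Lemma 2.3 with $\mathbf v=\tilde{\mathbf x}^k$ and $\mathbf w=\mathbf u=\mathbf x^*|_{\Lambda_k}\in\Sigma$ gives $\|\mathbf x^*|_{\Lambda_k}-\mathbf x^k\|_2\le2\beta_k$. Hence

$$E_k\le\alpha_k+2\beta_k . \tag{3.4}$$

**Proof of Theorem 3.1** From (3.2), (3.3) and $\alpha_k\le E_k$ we obtain

$$\alpha_{k+1}\le\big(\tfrac15+\tfrac19\big)(E_k+10\varepsilon)=\tfrac{14}{45}(E_k+10\varepsilon).$$

Now (3.4) and (3.3), at index $k+1$, yield

$$E_{k+1}\le\tfrac{11}{9}\alpha_{k+1}+\tfrac{20}{9}\varepsilon\le\tfrac{154}{405}E_k+\tfrac{488}{81}\varepsilon\le0.39E_k+6.4\|\mathbf e\|_2 .\qquad\Box$$

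## 4. A numerical example

Inequality (3.1) uses the fact that $\mathbf x^k$ was produced by the algorithm. The following example, which is not needed for the proof, shows that sparsity of $\mathbf x^k$ alone does not imply (1.2).

**Example 4.1** Take $N=s=1$ and $\mathbf e=\mathbf 0$. Let the columns of $B\in\mathbf R^{20\times21}$ be the vertices of a regular simplex inscribed in the unit sphere. Their mutual inner products are $-1/20$, so the Gram matrix of any three has eigenvalues $0.9,\,1.05,\,1.05$. The block diagonal matrix

$$A=\operatorname{diag}\big(\sqrt{0.9},\sqrt{1.1},B\big)\in\mathbf R^{22\times23}$$

therefore has $\delta_3=0.1$.

Let $\mathbf x^*=(6,0,\dots,0)^T$, and perform one P_OMP step from $\mathbf x=(0,5,0,\dots,0)^T$. The proxy is $\mathbf y=(5.4,-5.5,0,\dots,0)^T$, so the merged support is $\{2\}$. The second column of $A$ is orthogonal to $\mathbf b$, and the step returns $\mathbf 0$. Its error is

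$$6>0.75\sqrt{61}=0.75\|\mathbf x^*-\mathbf x\|_2 .$$

**Remark 4.2** The vector $\mathbf x$ is not an iterate of Algorithm 1, so the example does not contradict the theorem. However, the argument in [1] uses only the piecewise sparsity of the current approximation, and would apply to $\mathbf x$. With $R=\operatorname{supp}(\mathbf x^*-\mathbf x)$ and $\Omega$ the selected set, the proof of [1, Lemma 3.2] passes from

$$\|\mathbf y|_R\|_2\le\sqrt2\,\|\mathbf y|_\Omega\|_2\qquad\text{to}\qquad\|\mathbf y|_{R\setminus\Omega}\|_2\le\sqrt2\,\|\mathbf y|_{\Omega\setminus R}\|_2 .$$

The factor $\sqrt2$ prevents this cancellation. In Example 4.1 the first inequality is true, while the second reads $5.4\le0$.

## 5. Conclusion and discussion

For $\mathbf x^*\in\Sigma$, $\delta_{3s}\le0.1$ and $\mathbf x^0=\mathbf 0$, we have proved the error bound of Zhong and Li with smaller constants. The matrix enters only through Lemma 2.2 and the normal equations. The partition enters only through three facts: vectors in $\Sigma$ are $s$-sparse, their restrictions stay in $\Sigma$, and thresholding gives a nearest point of $\Sigma$. This is why no estimate depends on the number of pieces. We have not tried to optimize the constants, and the finer estimates of [7, 8] may improve them at the cost of a longer argument.

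## References

[1] Yijun ZHONG, Chongjun LI. *Piecewise sparse recovery via piecewise greedy method.* J. Math. Res. Appl., 2018, **38**(6): 643–658.

[2] D. NEEDELL, J. A. TROPP. *CoSaMP: Iterative signal recovery from incomplete and inaccurate samples.* Appl. Comput. Harmon. Anal., 2009, **26**(3): 301–321.

[3] R. G. BARANIUK, V. CEVHER, M. F. DUARTE, C. HEGDE. *Model-based compressive sensing.* IEEE Trans. Inform. Theory, 2010, **56**(4): 1982–2001.

[4] T. TIRER, R. GIRYES. *Generalizing CoSaMP to signals from a union of low dimensional linear subspaces.* arXiv:1703.01920.

[5] B. ADCOCK, S. BRUGIAPAGLIA, M. KING-ROSKAMP. *The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees.* arXiv:2006.13389.

[6] Wei DAI, O. MILENKOVIC. *Subspace pursuit for compressive sensing signal reconstruction.* IEEE Trans. Inform. Theory, 2009, **55**(5): 2230–2249.

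[7] S. FOUCART, H. RAUHUT. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, New York, 2013, Chapter 6.

[8] Chao-Bing SONG, Shu-Tao XIA, Xin-Ji LIU. *Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants.* arXiv:1309.6073.

[9] J. D. BLANCHARD, J. TANNER. *Performance comparisons of greedy algorithms in compressed sensing.* Numer. Linear Algebra Appl., 2015, **22**(2): 254–282.

[10] S. FOUCART. *Hard thresholding pursuit: an algorithm for compressive sensing.* SIAM J. Numer. Anal., 2011, **49**(6): 2543–2563.

[11] E. J. CANDÈS, T. TAO. *Decoding by linear programming.* IEEE Trans. Inform. Theory, 2005, **51**(12): 4203–4215.
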